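# Long-time behavior of the moving-window Hermite spectral method in nonlinear filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Yau proposed to solve nonlinear filtering (NLF) problems by the Hermite spectral method (HSM) in a window that follows the state. We ask whether a fixed number of modes can serve for all time, and we answer the question for both of their test problems. The noises are independent, additive and white.

The first result concerns an affine drift, stable or not, and a scalar polynomial sensor of odd degree at least three, or a sensor from a corresponding class in higher dimension. We give explicit scaling and translating factors, and a continuous-time moving-window filter of truncation order $N$ whose expected $L^1$ error is at most $Ce^{-cN}$, uniformly in time. The bound holds after time $CN$ for every prior. For priors with suitable super-Gaussian decay it holds after an initial time that vanishes as $N\to\infty$. In particular, the cubic sensor on the whole line has a filter of dimension $O(\log(1/\varepsilon))$ with time-uniform error $\varepsilon$.

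For Brownian motion observed through the almost linear sensor $x(1+0.25\cos x)$, the opposite happens. The optimal mean square error has exact order $t^{1/12}$. No Hermite expansion with $o(t^{7/24})$ modes approximates the conditional density, however its two factors are chosen.

## I. Introduction

A nonlinear filter is meant to run for as long as observations arrive, without storing them. We consider the model
$$dx_t=f(x_t)\,dt+dv_t,\qquad dy_t=h(x_t)\,dt+dw_t,\qquad x_t\in\mathbb R^d,\tag{1.1}$$
where $v$ and $w$ are standard Brownian motions, independent of each other and of $x_0$. Let $\mathcal F_t$ be the filtration of $(x,w)$ and $\mathcal Y_t$ that of $y$. The conditional density $\pi_t$ of $x_t$ given $\mathcal Y_t$ is the normalized solution of the Duncan–Mortensen–Zakai (DMZ) equation. Even for the cubic sensor, $f=0$ and $h=x^3$, there is no exact finite-dimensional filter [1]. Yau and Yau [2] and Luo and Yau [3] developed real-time approximations and proved their convergence on finite time intervals.

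In [4], Luo and Yau implemented this approach with generalized Hermite functions. They chose a scaling factor $\alpha$ from the decay of the density. They also introduced a translating factor $\beta$, so that a window of fixed width could follow the state. They tested the method on an almost linear sensor, with a moving window, and on the cubic sensor, with the state confined to a channel. This leaves a basic question: *can a moving window with a fixed number of modes remain accurate for all time?*

The role of the scaling factor has been studied since Boyd [5] and Tang [6]. Hu and Yu [7] obtained geometric rates for given super-Gaussian functions by balancing spatial and frequency truncation. Chou, Shao and Xia [8] analyzed adaptive scaling and translation for deterministic evolution equations. These estimates do not control a randomly driven density over an infinite horizon.

Time-uniform approximations of filters are known for mixing or ergodic signals [9], [10]. For non-ergodic signals there are discrete-time results for particle and truncation schemes, under additional conditions on the noises or the likelihood [11], [12]. In continuous time, van Handel [13] proved stability of the exact filter, without a rate, for unstable signals and certain Lipschitz sensors. Picard [14] constructed filters that are accurate as the observation noise vanishes. We know of no earlier filter for the cubic sensor on the line whose error is exponentially small in its dimension, uniformly in time.

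Our first result provides such a filter under the following assumption.

**(A)** *The drift $f$ is affine, $h$ is a polynomial map of degree $m\ge3$, and*
$$|h(x)-h(x')|\ge c\,|x-x'|\,(|x|+|x'|)^{m-1}\quad\text{whenever }|x|+|x'|\ge C.$$

For $d=1$, every polynomial of odd degree $m\ge3$ qualifies. In any dimension, so does $|x|^{m-1}x$ plus terms of lower degree, for odd $m\ge3$. The signal may be null recurrent or exponentially unstable. With
$$\alpha=\max\{|\beta|,N^{1/(m+1)}\}^{(m-1)/2},$$
Theorem 4.1 gives the error bound $Ce^{-cN}$ for all $t\ge CN$. If the prior density is $O(e^{-c|x|^{m+1}})$, the bound holds for all $t\ge N^{-(m-1)/(m+1)}$.

Our second result shows that the other example of [4] cannot be treated in this way. Let a Brownian signal with $\mathbb Ex_0^4<\infty$ be observed through $h(x)=x(1+0.25\cos x)$. Although $|h(x)|\ge0.75|x|$, Theorem 4.2 shows that
$$\mathbb E\,|x_t-\mathbb E[x_t\mid\mathcal Y_t]|^2\asymp t^{1/12}.$$
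Every window of width $o(t^{1/24})$ misses the state with probability tending to one, and $o(t^{7/24})$ Hermite modes are insufficient. The cause is an approximate reflection symmetry at the critical points of $h$. Ambiguity at critical points also underlies the small-noise theory of Fleming and Pardoux [15], but the growth law appears to be new.

Section II introduces the Hermite functions and the scaling rule. Section III proves geometric convergence of the HSM on one time step. Section IV contains the two main theorems. Three proofs are placed in the appendices.

## II. Generalized Hermite functions

Until Section IV-B we assume (A). Unless stated otherwise, $c,C>0$ do not depend on $\beta$, $n$, $N$ or the small parameter $\eta$ introduced below. We write $\|\cdot\|$ for the $L^2$ norm and the corresponding operator norm.

### A. Orthogonal projection

Let $\mathcal H_j$ be the Hermite polynomials. For $k\in\mathbb N_0^d$ put
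$$H_k^{\alpha,\beta}(x)=\prod_{i=1}^d\frac{\mathcal H_{k_i}(\alpha(x_i-\beta_i))}{\sqrt{2^{k_i}k_i!}}\,e^{-\alpha^2(x_i-\beta_i)^2/2},\qquad \mathcal R_N^{\alpha,\beta}=\operatorname{span}\{H_k^{\alpha,\beta}:|k|\le N\}.$$
We work in the variable $u=\alpha(x-\beta)/\sqrt N$. Let $E_j$ be the orthogonal projection onto the modes with $|k|=j$. Put $P_N=\sum_{j\le N}E_j$ and $D=N^{-1}\nabla_u$. Then
$$\mathcal N:=\sum_j jE_j=\tfrac N2(|u|^2-D^2)-\tfrac d2.\tag{2.1}$$
The three-term recurrences express $u_i$ and $D_i$ as $(a_i\pm a_i^*)/\sqrt{2N}$, where $a_i$ is the lowering operator. Hence, if $Q$ is a polynomial in $u,D$ of degree at most $2m$ with coefficients bounded by $\varkappa$,
$$E_{j'}QE_j=0\quad(|j-j'|>2m),\qquad \|E_{j'}QE_j\|\le C\varkappa\quad(j\le2N).\tag{2.2}$$

### B. Choice of the scaling factor

For $n\ge1$ and $\beta\in\mathbb R^d$ define
$$R=\max\{|\beta|,n^{1/(m+1)}\},\qquad \alpha=R^{(m-1)/2},\qquad L=L_n(\beta)=\sqrt n/\alpha.\tag{2.3}$$
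The filter uses $n=N$. A fixed value of $n$ will also be needed in the proof. We have $L\le R$, with equality if $|\beta|\le n^{1/(m+1)}$. Therefore $R$, $\alpha$ and $L$ change by a factor $1+O(\epsilon)$ when $\beta$ moves by $\epsilon L$.

The *frame* with center $\beta$ and starting time $\tau$ consists of the variables
$$u=\frac{x-\beta}{L},\qquad s=\alpha^2(t-\tau),\qquad z_s=\frac{y_t-y_\tau-h(\beta)(t-\tau)}{L}.$$
In these variables (1.1) becomes
$$du=\tilde f(u)\,ds+n^{-1/2}d\tilde v,\qquad dz=\tilde h(u)\,ds+n^{-1/2}d\tilde w,\tag{2.4}$$
with standard Brownian motions $\tilde v,\tilde w$ and
$$\tilde f(u)=\frac{f(\beta+Lu)}{\alpha^2L},\qquad \tilde h(u)=\frac{h(\beta+Lu)-h(\beta)}{\alpha^2L}.$$

**Lemma 2.1.** *The coefficients of $\tilde h$ are bounded by $C$, those of $\tilde f$ by $Cn^{-1/2}$, and $\tilde h(0)=0$. For $0<\epsilon\le1$ and $n\ge n(\epsilon)$,*
$$|\tilde h(u)|\ge c\,\epsilon^{m-1}|u|\quad(|u|\ge\epsilon),\qquad |u|+|\nabla\tilde h|+|\nabla^2\tilde h|\le C(1+|\tilde h|).\tag{2.5}$$

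*Proof.* A coefficient of $\tilde h$ of degree $j\ge1$ is $O(R^{1-m}L^{j-1}R^{m-j})=O(1)$. The coefficients of $\tilde f$ are $O(R^{(3-m)/2}n^{-1/2})$ and $O(\alpha^{-2})$, and both are $O(n^{-1/2})$ since $m\ge3$.

Put $\Lambda=1+L|u|/R$. Then $|\nabla\tilde h|+|\nabla^2\tilde h|\le C\Lambda^{m-1}$. Either $|\beta|=R$ or $L=R$, so for $|u|\ge\epsilon$,
$$|\beta|+|\beta+Lu|\ge\max\{|\beta|,L|u|\}\ge\epsilon R\Lambda/2.$$
Assumption (A) gives $|\tilde h(u)|\ge c|u|(\epsilon\Lambda)^{m-1}$. This proves the first inequality in (2.5). Taking $\epsilon=1$ proves the second. ∎

**Remark 2.1.** For the cubic sensor the rule is $\alpha=\max\{|\beta|,N^{1/4}\}$. At $\beta=0$ and $N=45$ it gives $2.59$, close to the value $2.46$ used in [4]. Away from the origin, the scaling factor grows with the translating factor.

## III. Hermite spectral method for the robust DMZ equation

### A. The exact propagator

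By the Kallianpur–Striebel formula [16], the conditional law of the signal path is its prior law weighted by $\exp(\int h\cdot dy-\frac12\int|h|^2dt)$. After integration by parts, this weight is defined for each continuous path $y$, and it is multiplicative in time. Given $y$, the signal is thus a Markov process, which we may sample at times depending on $y$.

Work in a frame and put $B=\nabla(\tilde h\cdot z_s)-\tilde f$. Let $p_s$ be the transition density of $n^{-1/2}$ times Brownian motion, and let $\mathbb E^{u,u'}$ denote expectation for its bridge. Girsanov's formula shows that, up to a factor independent of $u$ and $u'$, the unnormalized transition kernel is
$$q_s(u,u')=e^{n\tilde h(u')\cdot z_s}\,p_s(u,u')\,\mathbb E^{u,u'}Z,\tag{3.1}$$
where
$$Z=\exp\Big(-n\int_0^sB\cdot du_r-\frac12\int_0^s z_r\cdot\Delta\tilde h\,dr-\frac n2\int_0^s(|\tilde h|^2+|\tilde f|^2)\,dr\Big).$$
The associated forward equation is the pathwise-robust DMZ equation
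$$\partial_s\rho=nA(s)\rho,\qquad A=\tfrac12(D+B)^2-\tfrac12|\tilde h|^2-\tfrac12|\tilde f|^2-\tfrac1{2n}\operatorname{div}\tilde f,\tag{3.2}$$
with $D=n^{-1}\nabla$.

Suppose that $|z|\le\eta$, where $\eta$ is small and $n\ge\eta^{-2}$. By Lemma 2.1, $|B|\le C\eta(1+|\tilde h|)$. Since $\langle(D+B)^2\psi,\psi\rangle=-\|D\psi\|^2+\|B\psi\|^2$, we get
$$\langle A\psi,\psi\rangle\le-\tfrac12\|D\psi\|^2-\tfrac14\|\tilde h\psi\|^2+C\eta^2\|\psi\|^2.\tag{3.3}$$
The form of $A$ is bounded on $\{\psi\in H^1:|\tilde h|\psi\in L^2\}$. Hence (3.2) has a unique variational solution, with propagator $U(s,r)$ on $L^2$.

The kernel of $U(s,0)$ is $p_s\,\mathbb E^{u,u'}Z$. On a ball with zero boundary values this is the Feynman–Kac formula. As the radius grows, nonnegative solutions increase and remain bounded in the energy norm by (3.3). Their limit is therefore the variational solution.

Fix $0<s_0<S$. Constants may depend on these two numbers. Let $q_s^*$ be the part of $q_s$ contributed by paths that stay in $\{|u|\le3\eta\}$.

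**Lemma 3.1.** *Let $\eta$ be small, $n\ge n(\eta)$, $s\in[s_0,S]$ and $\sup_{r\le s}|z_r|\le\eta$. Then*
$$e^{-C\eta n}\le q_s^*(u,u')\le q_s(u,u')\le e^{C\eta n}\qquad(|u|,|u'|\le2\eta).$$

The proof is in Appendix A.

### B. Formulation and convergence analysis

Let $n=N$. The HSM replaces (3.2) by the linear system
$$\partial_s\rho_N=NP_NA(s)\rho_N,\qquad \rho_N=P_N\rho_N.\tag{3.4}$$
Its matrix is sparse and is a quadratic polynomial in $z_s$. Denote its propagator by $U_N(s,r)$.

**Theorem 3.1.** *There are $\eta_0,\kappa>0$ such that, for large $N$, all $\beta$, all $s\in[s_0,S]$ and all paths with $\sup_{r\le s}|z_r|\le\eta_0$,*
$$\|U(s,0)-U_N(s,0)P_N\|\le e^{-\kappa N}.$$

No smoothness of the initial data is required. This matters because the data will be cut off at the edge of the window. The proof uses exponential weights in the manner of Combes and Thomas [17], applied to the mode number.

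*Proof.* For small $\theta>0$ and $r_0\in[0,S]$, put
$$\Theta(r)=\exp\big(\theta(r-r_0)\min\{\mathcal N,N\}\big).$$
This is a scalar plus a finite-rank operator, so it preserves the form domain. Conjugation by $\Theta$ multiplies the block $E_{j'}AE_j$ by $e^{\vartheta_{j'j}}$, where $\vartheta_{j'j}=-\vartheta_{jj'}$. On nonzero blocks $\vartheta_{j'j}=O(\theta)$, and it vanishes if $j,j'\ge N$.

Write $A=A_0+A_1$ with $A_0=\frac12D^2-\frac12|\tilde h|^2$. Since $A_0$ is symmetric, its quadratic form sees only $\cosh\vartheta_{j'j}=1+O(\theta^2)$. The coefficients of $A_1$ are $O(\eta_0)$. By (2.2) and (3.3),
$$\langle\Theta A\Theta^{-1}\psi,\psi\rangle\le-\tfrac12\|D\psi\|^2-\tfrac14\|\tilde h\psi\|^2+C(\theta^2+\eta_0^2)\|\psi\|^2.$$
By (2.5), $|u|^2\le\epsilon^2+C_\epsilon|\tilde h|^2$. If $\theta$ is small in terms of $\epsilon$, then (2.1) gives
$$\theta\langle\min\{\mathcal N,N\}\psi,\psi\rangle\le N\big(\theta\epsilon^2\|\psi\|^2+\tfrac12\|D\psi\|^2+\tfrac14\|\tilde h\psi\|^2\big).$$

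Let $\rho$ solve (3.2) or (3.4), and set $\psi=\Theta\rho$. As $\Theta$ commutes with $P_N$, in both cases
$$\tfrac12\tfrac{d}{dr}\|\psi\|^2\le N\big(\theta\epsilon^2+C\theta^2+C\eta_0^2\big)\|\psi\|^2.$$
Choose $\epsilon$, then $\theta$, then $\eta_0$, so that the bracket is at most $\theta s_0/(8S)$. Taking $r_0=s$ and $r_0=0$ respectively, we obtain
$$\|U(s,r)(I-P_N)\|\le e^{\theta s_0N/8-\theta(s-r)N},$$
$$\|(I-P_{N-2m})U_N(r,0)P_N\|\le e^{\theta s_0N/8-\theta r(N-2m)}.$$
Duhamel's formula reads
$$U(s,0)-U_N(s,0)P_N=U(s,0)(I-P_N)+N\int_0^sU(s,r)(I-P_N)A(r)U_N(r,0)P_N\,dr.$$
By (2.2), the operator $(I-P_N)AP_N$ has norm at most $C$ and vanishes on modes up to $N-2m$. The right side is therefore bounded by $CNe^{\theta s_0N/4-\theta sN}$. Take $\kappa=\theta s_0/2$. ∎

## IV. Application to nonlinear filtering problems

### A. The moving window and the cubic sensor

We first define a *clock* with parameter $n$. Put $\tau_0=0$ and $\beta_0=0$. Let $\tau_{k+1}$ be the first time $t>\tau_k$ at which
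$$(t-\tau_k)^{1/(m-1)}|y_t-y_{\tau_k}|=1\qquad\text{or}\qquad t-\tau_k=n^{-(m-1)/(m+1)}.\tag{4.1}$$
Let $\beta_{k+1}$ be a measurable minimizer of
$$x\mapsto\Big|h(x)-\frac{y_{\tau_{k+1}}-y_{\tau_k}}{\tau_{k+1}-\tau_k}\Big|.$$
Every step lasts at most one unit of time. Since $y$ is continuous, $\tau_k\to\infty$. Frame $k$ has center $\beta_k$, starting time $\tau_k$ and scales $\alpha_k,L_k$. Its *window* is
$$W_k=\{x:|x-\beta_k|\le\eta L_k\}.$$

The filter uses the clock with $n=N$. It starts from a probability density $g_0$ on $W_0$ and repeats three operations.

1. At time $\tau_k$, project $g_k$ onto $\mathcal R_N^{\alpha_k,\beta_k}$.
2. Starting from this projection, solve (3.4) in frame $k$ until time $\tau_{k+2}$. Call the solution $\rho^k$.
3. For $\tau_{k+1}\le t<\tau_{k+2}$, output the probability density $\pi_t^N$ proportional to $\mathbf 1_{W_{k+1}}e^{N\tilde h\cdot z}|\rho^k|$. If $\rho^k=0$, use the uniform density on $W_{k+1}$. Put $g_{k+1}=\pi^N_{\tau_{k+1}}$.

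Two copies of (3.4) run at any time. The state of the filter thus consists of $2\binom{N+d}{d}$ coefficients and a fixed number of further variables.

**Theorem 4.1.** *Assume (A), and let $\eta>0$ be sufficiently small in terms of $f$ and $h$. There are $c,C>0$, depending only on $f,h,\eta$, such that for every $N$, every law of $x_0$ and every $g_0$,*
$$\mathbb E\|\pi_t^N-\pi_t\|_{L^1}\le Ce^{-cN}\qquad\text{for all }t\ge CN.\tag{4.2}$$
*Suppose in addition that $x_0$ has a density $\pi_0(x)\le C_0e^{-c_0|x|^{m+1}}$ and that $g_0$ is its normalized restriction to $W_0$. Then the bound holds for all $t\ge N^{-(m-1)/(m+1)}$, with constants that also depend on $c_0,C_0$.*

We need two lemmas. Call step $k$ of a clock *regular* if the following hold in frame $k$:

- $\alpha_k^2(\tau_{k+1}-\tau_k)\ge s_0$ and $\alpha_k^2(\tau_{k+2}-\tau_k)\le S$;
- $|\beta_{k+1}-\beta_k|\le\eta L_k/4$;
- $|x_t-\beta_k|\le\eta L_k/4$ and $|z|\le\eta$ throughout $[\tau_k,\tau_{k+2}]$.

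**Lemma 4.1.** *There are $s_0,S$, independent of $\eta$, with the following property. For small $\eta$ and $n\ge n(\eta)$, there are events $\Gamma_k\in\mathcal F_{\tau_{k+1}}$ with*
$$\mathbb P(\Gamma_k^c\mid\mathcal F_{\tau_k})\le e^{-c_\eta n}\qquad(k\ge0)$$
*such that step $k$ is regular on $\Gamma_{k-1}\cap\Gamma_k\cap\Gamma_{k+1}$. Here $\Gamma_{-1}=\{|x_0|\le c\eta n^{1/(m+1)}\}$.*

*Proof.* Use the frame centered at the true state $x=x_{\tau_k}$. The first expression in (4.1) equals
$$s^{1/(m-1)}\,\big|sR^{-m}h(x)+(L/R)z_s\big|.\tag{4.3}$$
The second condition in (4.1) is met at some $s\ge1$, and at $s=1$ if $|x|\le n^{1/(m+1)}$. Always $|h(x)|\le CR^m$, and $|h(x)|\ge cR^m$ if $|x|\ge n^{1/(m+1)}$. Hence there are constants $0<s_1<S_1$ such that the step ends at some $s\in(s_1,S_1)$, provided $|z|\le1$ until the end of the step or until $S_1$, whichever comes first.

Let $\Gamma_k$ be the event that $|\tilde v|+|\tilde w|\le\epsilon_1\sqrt n$ during that period. Its conditional probability is at least $1-Ce^{-c\epsilon_1^2n}$. On $\Gamma_k$, equation (2.4) and Lemma 2.1 give $|u|+|z|\le C\epsilon_1$ for large $n$.

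The minimizing property of $\beta_{k+1}$ then gives $|\tilde h((\beta_{k+1}-x)/L)|\le C\epsilon_1$. If $\epsilon_1$ is a small multiple of $\epsilon^m$, then (2.5) forces $|\beta_{k+1}-x|\le\epsilon L$.

On three consecutive events, therefore, $\beta_k$, $\beta_{k+1}$ and the path on $[\tau_k,\tau_{k+2}]$ lie within $C\epsilon L_k$ of one another. All the scales involved agree within a factor of two. By (2.4), also $|z|\le C\epsilon$ in frame $k$. Take $\epsilon$ to be a small multiple of $\eta$. ∎

For the rest of this subsection constants may depend on $\eta$, except the constant $C$ in the exponents $C\eta N$. We fix $\eta\le\eta_0$ so small that all these exponents are at most $\frac12\min\{\kappa,1\}N$. We may assume that $N$ is large.

For the proof only, run a second clock with a large fixed parameter $n_0$. We call its steps *coarse*, and those of the filter *fine*. Denote its times by $t_i$ and its windows by $\mathcal B_i$. Let $J=C_1N$, where $C_1$ is a large integer. For a given $t$, define indices by
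$$t_{i_1}\le t<t_{i_1+1},\qquad i_0=i_1-J,\qquad \tau_l\le t<\tau_{l+1},\qquad \tau_{j+2}\le t_{i_0}<\tau_{j+3}.$$
Call $t$ *mature* if these indices exist with $i_0\ge1$ and $j\ge2$. This is a $\mathcal Y_t$-event, and it is certain when $t\ge J+8$. If $t$ is not mature, set $j=0$. For $t<J+8$ we assume the additional hypotheses of Theorem 4.1.

**Lemma 4.2.** *If $n_0$ is large and $C_1\ge2$, the following hold uniformly in $t$.*

*(a) With probability at least $1-Ce^{-cN}$, we have $l-j\le N^C$, and all fine steps $\max\{j-1,0\}\le k\le l$ are regular.*

*(b) The probability that $t$ is mature and more than $J/10$ of the coarse steps $i_0\le i<i_1$ are irregular is at most $e^{-N}$.*

The proof is in Appendix B.

*Proof of Theorem 4.1.* We work on the event where (a) holds and the event in (b) does not occur. Put $\sigma_k=\tau_k$ for $k<l$ and $\sigma_l=t$. Write $g_l$ for $\pi_t^N$.

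*Step 1: comparison with exact propagation inside the windows.* Let $K_k$ be the exact unnormalized propagator from $\sigma_k$ to $\sigma_{k+1}$, restricted to $W_k\times W_{k+1}$. Define
$$\Phi_kg=K_kg/\|K_kg\|_{L^1},\qquad \Phi_{k,l}=\Phi_{l-1}\circ\cdots\circ\Phi_k.$$
In frame $k$ both windows lie in $\{|u|\le2\eta\}$. By Lemma 3.1, the kernel of $K_k$ lies between $e^{-C\eta N}$ and $e^{C\eta N}$.

We claim that $g_k\le e^{C\eta N}$ in local variables, for $j\le k<l$. For $k=0$ this follows from the bound on $\pi_0$. Otherwise, $g_k$ is the modulus of a polynomial of degree at most $N$, times a factor that varies by at most $e^{C\eta N}$ on $W_k$. By Markov's inequality for polynomials, the supremum of that modulus on a ball is at most $CN^{2d}$ times its average. This proves the claim.

Theorem 3.1 and the lower kernel bound now give
$$\|g_{k+1}-\Phi_kg_k\|_{L^1}\le e^{-\kappa N+C\eta N}.$$
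The total mass of $K_{l-1}\cdots K_k\delta_u$ varies by at most a factor $e^{C\eta N}$ over $u\in W_k$, since this is true pointwise of $K_k\delta_u$. Thus $\Phi_{k,l}$ has $L^1$ Lipschitz constant at most $e^{C\eta N}$, whatever $l-k$ is. Telescoping yields
$$\|\pi_t^N-\Phi_{j,l}g_j\|_{L^1}\le N^Ce^{-\kappa N/2}.\tag{4.4}$$

*Step 2: removal of the windows.* Let $\Pi$ be the conditional law of the signal path given $\mathcal Y_t$. Put
$$\mathcal W=\{x_{\sigma_k}\in W_k\text{ for }j\le k\le l\},\qquad \Pi'=\Pi(\,\cdot\mid\mathcal W).$$
The time-$t$ marginal $\pi_t'$ of $\Pi'$ satisfies
$$\|\pi_t'-\pi_t\|_{L^1}\le2\Pi(\mathcal W^c),\qquad \mathbb E\,\Pi(\mathcal W^c)=\mathbb P(\mathcal W^c)\le Ce^{-cN}.\tag{4.5}$$
We may therefore assume $\Pi(\mathcal W)\ge1/2$.

The density $\pi_t'$ is the image under $\Phi_{j,l}$ of the normalized restriction of $\pi_{\tau_j}$ to $W_j$. If $t$ is not mature, this restriction is $g_0$, and (4.4) and (4.5) suffice.

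If $t$ is mature, let $\chi$ be the ratio of the images of $g_j$ and of this restriction under $\Phi_j$. Then $e^{-C\eta N}\le\chi\le e^{C\eta N}$. For $|\varphi|\le1$,
$$\int\varphi\,(\Phi_{j,l}g_j-\pi_t')=\frac{\operatorname{Cov}_{\Pi'}\big(\chi(x_{\tau_{j+1}}),\varphi(x_t)\big)}{\Pi'[\chi(x_{\tau_{j+1}})]}.\tag{4.6}$$

*Step 3: decay of the covariance.* We use the two-copy method of [18], [19]. Under $\Pi'$, the joint density of $x_{t_{i_0}},\dots,x_{t_{i_1}}$ is a product of two endpoint factors and kernels $k_i$. Here $k_i$ is the exact kernel over coarse step $i$, with the window constraints that fall in $(t_i,t_{i+1}]$.

Call $i$ *usable* if two conditions hold: Lemma 3.1 applies to coarse step $i$, and the concentric ball $3\mathcal B_i$ lies in each window constrained during that step. Usability depends only on $y$. For usable $i$, Lemma 3.1 with $n=n_0$ gives $c'\le k_i\le C'$ on $\mathcal B_i^2$ in local variables. The constants $c',C'$ do not depend on $N$ or $C_1$.

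Every coarse step that is regular for the true path is usable. Indeed, at a constrained time $\sigma_k$ the true state lies in $\mathcal B_i$ and in the central quarter of $W_k$, while
$$L_{n_0}(x)/L_N(x)\le(n_0/N)^{1/(m+1)}\qquad\text{for all }x.$$
So at least $0.9J$ steps are usable.

Take two independent paths $\xi,\xi'$ with law $\Pi'$. By the Markov property, twice the covariance in (4.6) equals
$$\mathbb E_{\Pi'\otimes\Pi'}\big[(\bar\chi(\xi_{t_{i_0}})-\bar\chi(\xi'_{t_{i_0}}))(\bar\varphi(\xi_{t_{i_1}})-\bar\varphi(\xi'_{t_{i_1}}))\big],$$
where the bars denote conditional expectations. Each kernel $k_i\otimes k_i$ preserves functions that are antisymmetric in the two copies. Such functions integrate to zero over $\mathcal B_i^2$. For usable $i$, we may thus subtract $c'^2\mathbf 1_{\mathcal B_i^2\times\mathcal B_i^2}$ from $k_i\otimes k_i$ without changing the expression.

The resulting kernel is nonnegative. On $\mathcal B_i^2\times\mathcal B_i^2$ it is at most $(1-\gamma)k_i\otimes k_i$, where $\gamma=(c'/C')^2$. Consequently (4.6) is bounded in modulus by
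$$e^{C\eta N}\,\mathbb E_{\Pi'\otimes\Pi'}(1-\gamma)^\nu,$$
where $\nu$ counts the usable steps at whose two endpoints both copies lie in $\mathcal B_i$.

Let $\mathcal C$ be the set of paths that lie in $\mathcal B_i$ at both endpoints of at least $0.9J$ steps. If both copies belong to $\mathcal C$, then $\nu\ge0.7J$. Hence
$$\|\Phi_{j,l}g_j-\pi_t'\|_{L^1}\le e^{N/2}\big[(1-\gamma)^{0.7J}+4\Pi(\mathcal C^c)\big].$$
Choose $C_1$ so that $(1-\gamma)^{0.7J}\le e^{-N}$. By Lemma 4.2(b), the expectation of $\Pi(\mathcal C^c)$ on the mature event is at most $e^{-N}$.

We combine this with (4.4) and (4.5), and bound the error by $2$ on the exceptional events. The theorem follows. ∎

**Remark 4.1.** For $d=1$ the filter has dimension $2N+O(1)$, so dimension $O(\log(1/\varepsilon))$ gives time-uniform accuracy $\varepsilon$. The filter differs from the implementation in [4] in three ways. It rescales as it moves, it takes its centers from the last observation increment, and it applies the HSM to (3.2) without freezing the observation. We treat (3.4) and the projection integrals as exact. The theorem bounds the dimension, while the update rate is of order $\alpha^2$ and increases with $|\beta|$.

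### B. The almost linear sensor

Now let $d=1$, $f=0$, $\mathbb Ex_0^4<\infty$ and
$$h(x)=x\,\phi(x).$$
We assume that $\phi$ is smooth, positive, even and $2\pi$-periodic, that $\phi'<0$ on $(0,\pi)$, and that $\phi''(0)\phi''(\pi)\ne0$. The example of [4] is $\phi=1+0.25\cos x$. Constants now depend only on $\phi$ and the law of $x_0$.

**Theorem 4.2.** *Under these assumptions the following hold.*

*(i) If $I_t$ is a $\mathcal Y_t$-measurable interval whose length has a deterministic bound $o(t^{1/24})$, then $\mathbb P(x_t\in I_t)\to0$.*

*(ii) For all large $t$,*
$$c\,t^{1/12}\le\mathbb E\,|x_t-\mathbb E[x_t\mid\mathcal Y_t]|^2\le C\,t^{1/12}.$$

*(iii) Let $N(t)=o(t^{7/24})$. For any $\mathcal Y_t$-measurable choice of $\alpha$, $\beta$ and $g_t\in\mathcal R_{N(t)}^{\alpha,\beta}$,*
$$\liminf_{t\to\infty}\mathbb E\|g_t-\pi_t\|_{L^1}\ge1.$$

Thus, in (iii), no expansion does asymptotically better than the zero function.

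To prove (i), we construct other signal paths that produce the same observation. The idea of perturbing the signal by an adapted drift goes back to Bobrovsky and Zakai [20]. Here we combine it with a reflection. We use Föllmer's inequality [21, Proposition 1]: if $b$ is an adapted drift, the law of a Brownian motion plus $\int b\,dr$ has relative entropy at most $\frac12\mathbb E\int|b|^2dr$ with respect to Wiener measure.

*Proof of (i).* Choose deterministic $T,\Lambda\to\infty$ such that
$$|I_t|=o(\sqrt T),\qquad \sqrt T=o(\Lambda),\qquad \Lambda^2T=o(t^{1/6}).$$
Condition on $\mathcal F_{t-T}$ and put $M=x_{t-T}$. Outside an event of probability $O(1/K)$, we have $|M|\ge\sqrt t/K$. Since $h$ is odd, it suffices to treat $M>0$. Let $\sigma$ be the first time after $t-T$ at which $|x_r-M|=\Lambda$. Then $\mathbb P(\sigma\le t)\to0$.

Let $\tau\ge t-T$ be a stopping time with $a:=x_\tau\in\pi\mathbb Z$. For $r\ge\tau$ put
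$$x_r'=2a-x_r+\zeta_r,\qquad w_r'=w_r+\int_{\tau\wedge\sigma}^{r\wedge\sigma}(h(x)-h(x'))\,dr'.$$
Before $\tau$, both paths are unchanged. The process $\zeta$ starts at zero, is defined below on $[\tau,\sigma]$, and is constant afterwards. On $\{\sigma>t\}$, the pairs $(x,w)$ and $(x',w')$ produce the same observation up to time $t$.

Write $G(x)=2(a-x)\phi(x)$. Because $\phi(2a-x)=\phi(x)$, Taylor's formula gives, before time $\sigma$ and for $|\zeta|\le1$,
$$h(x')-h(x)=G(x)-M\phi'(x)\zeta+O(\Lambda|\zeta|+M\zeta^2).$$
For a large constant $K_0$, set
$$\ell=K_0M^{-1/3},\qquad \omega=(\phi'^2+\ell^2)^{1/2},\qquad \zeta_*=\frac{G\phi'}{M\omega^2}.$$
Define $\zeta$ by the feedback law
$$\dot\zeta=-M\omega(x)\,e,\qquad e=\zeta-\zeta_*(x).$$
Then $|\zeta|\le\sup|\zeta_*|\le C\Lambda M^{-2/3}=o(1)$. Also $G-M\phi'\zeta_*=G\ell^2/\omega^2$, and $\ell^4/\omega^4\le K_0^3/(M\omega^3)$. Therefore
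$$\dot\zeta^2+(h(x')-h(x))^2\le C\Big(M^2\omega^2e^2+\frac{K_0^3\Lambda^2}{M\omega^3}+\Lambda^4M^{-2/3}\Big).\tag{4.7}$$

Differentiation in $x$ gives
$$|\omega'|\le C,\qquad |\omega''|\le\frac C\omega,\qquad |\zeta_*'|\le\frac{C\Lambda}{M\omega^2},\qquad |\zeta_*''|\le\frac{C\Lambda}{M\omega^3}.$$
By Itô's formula, the drift of $V=M\omega e^2$ is at most
$$-2M^2\omega^2e^2+\frac{CMe^2}{\omega}+\frac{C\Lambda|e|}{\omega^2}+\frac{C\Lambda^2}{M\omega^3}\le-M^2\omega^2e^2+\frac{C\Lambda^2}{M\omega^3}.$$
Here we used Young's inequality and $M\omega^3\ge K_0^3$, with $K_0$ large and from now on fixed. Moreover $V_\tau=0$, since $\zeta_*(a)=0$.

The zeros of $\phi'$ are simple, so $\int_0^{2\pi}\omega^{-3}dx\le C\ell^{-2}$. The density of Brownian motion modulo $2\pi$ after time $r$ is at most $C(1+r^{-1/2})$. It follows that $\mathbb E\int_{t-T}^t\omega^{-3}dr\le CT\ell^{-2}$. The expected integral of (4.7) from $\tau$ to $\sigma\wedge t$ is thus at most
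$$C\Lambda^2TM^{-1/3}+C\Lambda^4TM^{-2/3}=o(1).$$

Reflection at a stopping time preserves Wiener measure. By the inequalities of Föllmer and Pinsker, the laws of $(x',w')$ and $(x,w)$ on $[0,t]$ are at total variation distance $o(1)$. Hence, conditionally on $\mathcal F_{t-T}$,
$$\mathbb P(x_t\in I_t(y))\le\mathbb P(x_t'\in I_t(y))+o(1).\tag{4.8}$$

Fix an integer $J$. For $i=0,\dots,J-1$, apply the construction at the first visit to $\pi\mathbb Z$ after time $t-T+iT/J$. With probability tending to one, all these visits precede $t$. Each visited point $a_i$ is within $\pi$ of $x_{t-T+iT/J}$. The resulting endpoints $2a_i-x_t+o(1)$ are therefore separated by more than $|I_t|$, with probability tending to one. At most one of them can then lie in $I_t(y)$.

Summing (4.8) gives $\limsup\mathbb P(x_t\in I_t)\le1/J+O(1/K)$. Let $J,K\to\infty$. ∎

*Proof of (ii).* If the lower bound failed along a sequence of times, Chebyshev's inequality would produce intervals contradicting (i). The upper bound is proved in Appendix C by constructing an estimator. ∎

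*Proof of (iii).* We use the Bernstein and restricted-range inequalities for the Hermite weight [22]. For $N\ge1$ and $g\in\mathcal R_N^{\alpha,\beta}$,
$$\|g'\|_{L^1}\le C\alpha\sqrt N\,\|g\|_{L^1},\qquad \int_{|x-\beta|>C\sqrt N/\alpha}|g|\le Ce^{-cN}\|g\|_{L^1}.\tag{4.9}$$
By increasing $N$, we may assume $N=\epsilon_t^2t^{7/24}\to\infty$ with $\epsilon_t\to0$. We may also assume $\|g_t\|_{L^1}\le2$, since otherwise the error exceeds one. It suffices to prove that $\int\min\{|g_t|,\pi_t\}\to0$ in probability.

On the event $\sqrt N/\alpha\le\epsilon_tt^{1/24}$, this follows from (i) and the second inequality in (4.9).

On the complementary event, $\alpha\sqrt N\le\epsilon_tt^{1/4}$. Put $\bar y=\sqrt t\,(y_t-y_{t-1/\sqrt t})$ and
$$\mathcal S=\{x:|h(x)-\bar y|\le Kt^{1/4},\ |h'(x)|\ge\sqrt t/K\}.$$
The variable $t^{-1/4}(h(x_t)-\bar y)$ is bounded in probability. Also $x_t/\sqrt t$ is asymptotically normal, and $x_t$ is asymptotically uniform modulo $2\pi$. Hence $\limsup_t\mathbb E\,\pi_t(\mathcal S^c)\to0$ as $K\to\infty$.

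For large $t$ the set $\mathcal S$ lies far from the origin, where $h$ has a bounded number of monotone pieces per period. So $\mathcal S$ has measure at most $CK^2t^{-1/4}$ in each period. Summing the suprema of $|g_t|$ over the periods gives
$$\int_{\mathcal S}|g_t|\le CK^2t^{-1/4}\big(\|g_t\|_{L^1}+\|g_t'\|_{L^1}\big)\le CK^2(t^{-1/4}+\epsilon_t)\to0.$$
Letting $K\to\infty$ completes the proof. ∎

## V. Conclusions

We have determined whether a fixed number of Hermite modes suffices for the two examples of [4].

For affine drifts and polynomial sensors satisfying (A), the channel can be removed. If the scaling factor follows the translating factor according to (2.3), the moving-window filter converges geometrically and uniformly in time, after the initial period specified in Theorem 4.1.

For the almost linear sensor, the conditional density itself spreads, and its mean variance has order $t^{1/12}$. No choice of the two factors keeps the number of modes bounded. The small exponent is consistent with the good performance reported in [4] over a short horizon.

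We have not treated sensors of even degree or the componentwise cubic sensor in dimension $d\ge2$. We do not claim that the exponent $7/24$ is attained.

## Appendix A. Proof of Lemma 3.1

The first factor in (3.1) lies between $e^{-C\eta n}$ and $e^{C\eta n}$. Powers of $n$ can be absorbed into such factors when $n\ge n(\eta)$.

*Lower bound.* We have $p_s(u,u')\ge e^{-C\eta n}$, and the bridge stays in $\{|u|\le3\eta\}$ with probability at least $1/2$. On that ball $|B|+|\tilde h|+|\tilde f|+|z\cdot\Delta\tilde h|\le C\eta$.

The bridge has drift $(u'-u_r)/(s-r)$, and $\mathbb E|u'-u_r|\le C\sqrt{s-r}$. With $B$ set to zero outside the ball, this gives $\mathbb E|\int B\cdot du_r|\le C\eta$. Jensen's inequality, conditional on staying in the ball, proves the lower bound.

*Upper bound.* For the unconditioned Brownian motion, $Z^2$ is the product of the exponential supermartingale $\exp(-2n\int B\cdot du-2n\int|B|^2dr)$ and
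$$\exp\int\big(2n|B|^2-z\cdot\Delta\tilde h-n|\tilde h|^2-n|\tilde f|^2\big)\,dr.$$
By (2.5), the last integrand is at most $C\eta n$ when $\eta$ is small. Thus $\mathbb E_uZ^2\le e^{C\eta n}$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_u[\varphi(u_{s/2})Z]|\le Cn^{d/4}e^{C\eta n}\|\varphi\|,$$
where $Z$ is now taken over $[0,s/2]$. By duality, $U(s/2,0)$ maps $L^1$ to $L^2$ with norm at most $e^{C\eta n}$.

Time reversal replaces $B$ by $-B$ and changes the divergence term by one that obeys the same bound. The same argument therefore bounds $U(s,s/2)$ from $L^2$ to $L^\infty$. Composition gives the upper bound. ∎

## Appendix B. Proof of Lemma 4.2

The total number of steps before time $t$ is not bounded uniformly in $t$. We show that the relevant steps belong to an adapted list of polynomial length.

Let $\Omega_0$ be the event that $v$ and $w$ oscillate by at most $N^2$ on $[(t-J-8)^+,t+3]$. Its complement has probability at most $Ce^{-N^2}$. On $\Omega_0$, Gronwall's inequality gives, within this interval,
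$$|x_{r'}-x_r|\le C(1+|x_r|)|r'-r|+CN^2\qquad(|r'-r|\le1).\tag{B.1}$$

Put $R_r=|x_r|+N^3$ and $\delta_r=R_r^{1-m}$. For a step of either clock starting at $r$, and bounded $s$, the first expression in (4.1) at time $r+s\delta_r$ is
$$s^{1/(m-1)}\,|sR_r^{-m}h(x_r)+O(1/N)|.$$
So the step lasts at least $c\delta_r$, and it lasts at most $C\delta_r$ if $|x_r|\ge N^3$. By (B.1), the signal moves by at most $CN^3$ during any step.

Call a time $r\in[(t-J-8)^+,t+1]$ *late* if $|t-r|\le N^{5m}\delta_r$. The *relevant* steps are the fine steps $\max\{j-2,0\},\dots,l+1$ and, in the mature case, the coarse steps $i_0-1,\dots,i_1$.

*On $\Omega_0$, every relevant step starts at a late time.* The interval between its start $r$ and $t$ is covered by at most $J+8$ steps of the two clocks. On these steps the signal stays within $CN^4$ of $x_t$. If $|x_t|\le N^5$, then $\delta_r\ge cN^{-5(m-1)}$ and $|t-r|\le CN$, so $r$ is late. If $|x_t|>N^5$, each covering step lasts at most $C\delta_r$, and again $r$ is late.

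*On $\Omega_0$, at most $N^C$ steps start at late times.* Those starting with $|x_r|\le N^{5m}$ have length at least $N^{-C}$, so there are at most $N^C$ of them. For the others, lateness gives $|t-r|\le1/|x_r|$. Then (B.1) gives $\delta_r\asymp\delta_t$, so there are at most $CN^{5m}$ of them.

Lateness of a step is known at its start. The first $N^C$ late steps can thus be enumerated by stopping times. By Lemma 4.1, the probability that $\Gamma_k$ fails for one of these fine steps is at most $N^Ce^{-c_\eta N}$. In the non-mature case, the hypothesis on $\pi_0$ gives $\mathbb P(\Gamma_{-1}^c)\le Ce^{-cN}$. This proves (a).

If more than $J/10$ coarse steps are irregular, then at least $J/30$ of the $J+2$ associated events $\Gamma_i$ fail. For a block beginning at a stopping time, successive conditioning bounds the probability of this by
$$2^{J+2}e^{-c_\eta n_0J/30}\le e^{-J},$$
provided $n_0$ is large. A union bound over the first $N^C$ late starts proves (b). ∎

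## Appendix C. The upper bound in Theorem 4.2(ii)

We estimate the state from the heights of the maxima of $h$ that it has recently visited.

*1) The estimator.* Fix a large number $M$ and put
$$\ell=M^{-1/3},\qquad T=\ell^2\lfloor M^{1/6}\ell^{-2}\rfloor,\qquad n=T/\ell\asymp M^{1/2}.$$
Condition on $\mathcal F_{t-T}$, and suppose that $X=x_{t-T}\in[M/C_0,C_0M]$. We construct an estimator $\hat X$, depending only on $M$ and $y$, with
$$\mathbb E|\hat X-x_t|^2\le CM^{1/6}.\tag{C.1}$$

Divide $[t-T,t]$ at times $r_j$ into blocks of length $\ell^2$. Define
$$S_\lambda=\sum_j\exp\big(\lambda(y_{r_{j+1}}-y_{r_j})/\ell\big),\qquad\lambda=1,2.$$
Put $\mu=X/M$ and
$$\xi_j=\frac{w_{r_{j+1}}-w_{r_j}}{\ell},\qquad Q_j=\ell^{-4}\int_{r_j}^{r_{j+1}}(\phi(0)-\phi(x_r))\,dr,\qquad Z_j=e^{\xi_j-\mu Q_j}.$$
Let $\Lambda=\sup_{[t-T,t]}|x_r-X|$, so that $\mathbb E\Lambda^2\le CT$. Since $h(x_r)=X\phi(x_r)+O(\Lambda)$,
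$$\ell^{-1}\log\frac{S_2}{S_1}=\phi(0)X+\ell^{-1}\log\frac{\sum Z_j^2}{\sum Z_j}+O(\Lambda).\tag{C.2}$$

For $|x|\le\pi$ and $p\ge1$,
$$\mathbb E_xZ_0^p\le C_pe^{-cx^2/\ell^2}.\tag{C.3}$$
Indeed, either the path moves by $|x|/2$ during the block, or $Q_0\ge cx^2/\ell^2$. The same bound holds for the modulus of the $\mu$-derivative, because $Qe^{-\mu Q}\le Ce^{-\mu Q/2}$. For $|x|\le\ell$ we have $\mathbb E_xZ_0^p\ge c_p$. Therefore
$$\varrho(\mu)=\int_{-\pi}^\pi\mathbb E_xZ_0^2\,dx\Big/\int_{-\pi}^\pi\mathbb E_xZ_0\,dx$$
is bounded above and below, and has a bounded derivative, uniformly in $M$.

It follows that $\Psi(X)=\phi(0)X+\ell^{-1}\log\varrho(X/M)$ satisfies $\Psi'\ge\phi(0)/2$. Choose $\hat X\in[M/C_0,C_0M]$ so that $\Psi(\hat X)$ is nearest to the left side of (C.2).

*2) Fluctuations.* Let $\psi\ge0$ be periodic, with $\psi\le C$ and $\int_{-\pi}^\pi\psi\le C\ell$. The heat kernel bound on the circle gives, for $T'\ge1$,
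$$\sup_x\mathbb E_x\sum_{j\le T'/\ell^2}\psi(x_{r_j})\le CT'/\ell.\tag{C.4}$$
By the Markov property, the $p$th moment of this sum is at most $p!\,(CT'/\ell)^p$.

Set $F_j=Z_j^2-\varrho(\mu)Z_j$ and $g(x)=\mathbb E_xF_0$. The function $g$ is even, has mean zero, and obeys the bound in (C.3). Its Fourier coefficients therefore satisfy
$$|\hat g(k)|\le C\ell\min\{1,k^2\ell^2\}.$$
Let $P$ be the Brownian transition operator for time $\ell^2$. The equation $\Phi-P\Phi=g$ has the solution $\Phi=g+\Phi_1$, where $\hat\Phi_1(0)=0$ and
$$|\hat\Phi_1(k)|=\frac{|\hat g(k)|\,e^{-k^2\ell^2/2}}{1-e^{-k^2\ell^2/2}}\le C\ell e^{-k^2\ell^2/2}.$$
Thus $|\Phi|\le C$ and $\int_{-\pi}^\pi\Phi^2\le C\ell$.

The variables $d_j=F_j+\Phi(x_{r_{j+1}})-\Phi(x_{r_j})$ are martingale differences. For $p\ge2$, their conditional $p$th absolute moments are at most $C_p\psi(x_{r_j})$, where $\psi=e^{-cx^2/\ell^2}+\Phi^2+P\Phi^2$ on $[-\pi,\pi]$. Burkholder's inequality [23] states that
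$$\mathbb E\Big|\sum d_j\Big|^p\le C_p\,\mathbb E\Big(\sum\mathbb E[d_j^2\mid\mathcal F_{r_j}]\Big)^{p/2}+C_p\sum\mathbb E|d_j|^p.$$
Together with (C.4), it gives for every even $p$
$$\mathbb E\Big|\sum F_j\Big|^p\le C_pn^{p/2}.\tag{C.5}$$

Next, group the blocks into periods of length about one. Given the past, the sum of the $Z_j$ over a period has mean at least $c/\ell$. By (C.3) and (C.4), its second moment is at most $C/\ell^2$. By the Paley–Zygmund inequality, it exceeds $c/\ell$ with conditional probability at least $c$. Hence
$$\mathbb P\Big(\sum Z_j<cn\Big)\le Ce^{-cT}.$$

Outside an event of probability $O(M^{-2})$, we thus have both $\sum Z_j\ge cn$ and $|\sum F_j|\le\frac12\varrho\sum Z_j$. There (C.2) gives
$$|\hat X-X|\le C\Lambda+\frac{C}{\ell n}\Big|\sum F_j\Big|.$$
On the exceptional event, $|\hat X-X|\le CM$. By (C.5), the mean square error is at most $C(T+\ell^{-2}n^{-1}+1)\le CM^{1/6}$. Since $|x_t-X|\le\Lambda$, this proves (C.1).

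*3) Choice of $M$.* Put $t'=t-t^{1/6}$, $\bar y=y_{t'}-y_{t'-1}$ and $M=|\bar y|$. If $t^{1/6}\le M\le t$, use the estimator above, with signs reversed when $\bar y<0$. In this case $t'\le t-T$, so $M$ is known when the blocks begin. Otherwise output zero.

Outside an event whose probability is smaller than every power of $1/t$, the signal oscillates by at most $t^{1/8}$ on $[t'-1,t]$, and $|w_{t'}-w_{t'-1}|\le t^{1/8}$. The exceptional event contributes $O(1)$ to the mean square error, by the Cauchy–Schwarz inequality. Off that event there are three cases.

- If $t^{1/6}\le M\le t$, then $X$ has the sign of $\bar y$ and $|X|\in[M/C_0,C_0M]$, because $\phi$ is bounded above and below. By (C.1), this case contributes at most $C\,\mathbb EM^{1/6}\le Ct^{1/12}$.
- If $M<t^{1/6}$, then $|x_t|\le Ct^{1/6}$. This has probability $O(t^{-1/3})$, so the contribution is $O(1)$.
- If $M>t$, the contribution is at most $(\mathbb Ex_t^4)^{1/2}\,\mathbb P(M>t)^{1/2}=O(1)$.

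The conditional mean does at least as well as this estimator. ∎

## References

[1] M. Hazewinkel, S. I. Marcus and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Systems Control Lett.* 3 (1983), 331–340.

[2] S.-T. Yau and S. S.-T. Yau, "Real time solution of the nonlinear filtering problem without memory II," *SIAM J. Control Optim.* 47 (2008).

[3] X. Luo and S. S.-T. Yau, "Complete real time solution of the general nonlinear filtering problem without memory," *IEEE Trans. Automat. Control* 58 (2013); arXiv:1208.0962.

[4] X. Luo and S. S.-T. Yau, "Hermite spectral method to 1D forward Kolmogorov equation and its application to nonlinear filtering problems," *IEEE Trans. Automat. Control* 58 (2013); arXiv:1301.1403.

[5] J. P. Boyd, "Asymptotic coefficients of Hermite function series," *J. Comput. Phys.* 54 (1984).

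[6] T. Tang, "The Hermite spectral method for Gaussian-type functions," *SIAM J. Sci. Comput.* 14 (1993).

[7] H. Hu and H. Yu, "Scaling optimized Hermite approximation methods," arXiv:2412.08044.

[8] T. Chou, S. Shao and M. Xia, "Adaptive Hermite spectral methods in unbounded domains," *Appl. Numer. Math.* 183 (2023).

[9] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.* 37 (2001).

[10] R. van Handel, "Uniform time average consistency of Monte Carlo particle filters," *Stochastic Process. Appl.* 119 (2009).

[11] N. Oudjane and S. Rubenthaler, "Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals," *Stoch. Anal. Appl.* 23 (2005).

[12] K. Heine and D. Crisan, "Uniform approximations of discrete-time filters," *Adv. Appl. Probab.* 40 (2008).

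[13] R. van Handel, "Uniform observability of hidden Markov models and filter stability for unstable signals," *Ann. Appl. Probab.* 19 (2009).

[14] J. Picard, "Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio," *SIAM J. Appl. Math.* 46 (1986).

[15] W. H. Fleming and E. Pardoux, "Piecewise monotone filtering with small observation noise," *SIAM J. Control Optim.* 27 (1989).

[16] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*, Springer, 2009.

[17] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.* 34 (1973).

[18] M. L. Kleptsyna and A. Yu. Veretennikov, "On discrete time ergodic filters with wrong initial data," *Probab. Theory Related Fields* 141 (2008).

[19] R. Douc, E. Moulines and Y. Ritov, "Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach," *Electron. J. Probab.* 14 (2009).

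[20] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Inform. Theory* 22 (1976).

[21] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).

[22] H. N. Mhaskar, *Introduction to the Theory of Weighted Polynomial Approximation*, World Scientific, 1996.

[23] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.* 1 (1973).
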